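# A Leave-One-Out Proof of the Fine-Grained Bias-Variance Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a randomized learning algorithm splits into a bias and seven variance terms, which record the effects of the parameters, the inputs, the label noise, and their interactions. Adlam and Pennington computed the high-dimensional limits of all eight for random feature regression, by passing to a Gaussian equivalent model and solving a series of linear pencils. We give a short proof that works directly with the nonlinear model. Once the test point is adjoined to the training set, every term is determined by one column of one resolvent. The terms then follow from exchangeability, rotation invariance, and the symmetry of the kernel. The only limit theorem we take from random matrix theory is the Marchenko–Pastur law. The activation need not be centered or continuous, and the method extends to the Neural Tangent Kernel.

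## 1 Introduction

A trained model depends on its initial parameters, on the inputs it was shown, and on the noise in their labels. To explain double descent, one would like to know which of these produces the peak in the test error. For random feature regression, Adlam and Pennington [1] answered this question by computing every term of the symmetric variance decomposition. They found that the peak comes from the interaction between parameters and data.

Their formulas involve only two traces, $\tau_1$ and $\tau_2$, and the derivatives of those traces. The derivation is far longer than the answer suggests. It replaces the nonlinear features by a Gaussian surrogate, encodes each term in a block matrix, and solves a separate system of up to several dozen polynomial equations for each matrix. The same two traces reappear at the end of every elimination.

In this work we explain why they reappear. The test residual is a leave-one-out residual in a sample with one extra point, and that point is exchangeable with the others. This converts averages over the test point into traces before any limit is computed.

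### 1.1 Related Work

The shortest earlier derivation that we know is that of Atanasov, Zavatone-Veth, and Pehlevan [3], who use the $S$-transform in place of linear pencils and also treat anisotropic data. For nonlinear features they start from the Gaussian equivalent model, and they rely on the deterministic equivalents of free probability. Our proof needs neither input. Related decompositions were obtained by the replica method [4] and the cavity method [5]. Lin and Dobriban [6] prove the symmetric decomposition for linear networks with orthogonal initialization. The rigorous results of [7, 8] concern the total error and its decomposition with respect to label noise.

Several of our ingredients are borrowed. The leave-one-out identity underlies generalized cross-validation [9], and [2] observed, after computing the total test error, that it agrees with the cross-validation formula. Bounding the variance of a resolvent by the Poincaré inequality is standard [11]. Our average over the weights uses the rank-one argument of Silverstein and Bai [12], which was applied to random features in [13] and interpreted as an effective ridge in [14]. We combine it with a weak form of El Karoui's kernel linearization [15]. Uniqueness for the self-consistent equations follows the contraction arguments of [16, 17].

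Jacot et al. [10] show, under a Gaussianity assumption, that the risk of kernel regression is the squared bias times the derivative of an effective ridge. Together with their cross-validation formula, this predicts the ratio $\tau_2'/\tau_1'$ below. We obtain that ratio without Gaussianity by comparing two ridge parameters, an argument we have not seen elsewhere. The proofs and the Neural Tangent Kernel (NTK) appear in the Supplementary Material (SM).

### 1.2 Our Contributions

1. We prove Theorem 1 of [1], together with the equations for $\tau_1$ and $\tau_2$, without Gaussian equivalence, linear pencils, or free probability.
2. We allow any nonconstant measurable activation of at most exponential growth.
3. We extend the proof to the NTK (Theorem S1 of [1]), and correct a factor of $\gamma^2$ in one term of the uncentered case.

## 2 Bias-Variance Decomposition

Let the predictor $\hat y$ depend on independent parameters $P$, training inputs $X$, and label noise $\varepsilon$. Let $x_0$ be the test point and $y$ the target function. **Throughout, conditional expectations also hold $x_0$ and $y$ fixed**, unless the conditioning is written out in full. For $A\subseteq\{P,X,\varepsilon\}$, define

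$$L_A:=\mathbb E\big(\mathbb E[\,y(x_0)-\hat y(x_0)\mid A\,]\big)^2 .$$

This is the test error left after averaging the predictor over the variables outside $A$. It equals the bias plus the variance explained by $A$. The symmetric decomposition of [1], an instance of ANOVA [18], is therefore determined by

$$L_A=B+\sum_{\emptyset\ne U\subseteq A}V_U .\tag{1}$$

## 3 Asymptotic Variance Decomposition for Random Features

**Problem setup and notation.** The sample size $m$, input dimension $n_0$, and width $n_1$ tend to infinity with $n_0/m\to\phi$ and $n_0/n_1\to\psi$, where $\phi,\psi\in(0,\infty)$. The vectors $\beta,x_0,x_1,\dots,x_m\in\mathbb R^{n_0}$ and the matrix $P=W\in\mathbb R^{n_1\times n_0}$ have independent standard Gaussian entries. We set $X=[x_1,\dots,x_m]$ and $y(x)=\beta^\top x/\sqrt{n_0}$. The training labels are $Y_i=y(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2)$. For a ridge constant $\gamma>0$, the kernel and predictor are

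$$k(x,x')=\frac1{n_1}\sigma\Big(\frac{Wx}{\sqrt{n_0}}\Big)^{\!\top}\sigma\Big(\frac{Wx'}{\sqrt{n_0}}\Big),\qquad \hat y(x)=YK^{-1}k(X,x),\qquad K=k(X,X)+\gamma I .$$

The activation is measurable, with $|\sigma(t)|\le Ce^{C|t|}$. For $g\sim\mathcal N(0,1)$, put

$$\eta:=\operatorname{Var}\sigma(g)>0,\qquad \zeta:=(\mathbb E\,g\sigma(g))^2\le\eta .$$

For centered activations, the setting of [2] on which [1] builds, $\eta$ is the constant $\mathbb E\sigma(g)^2$ used in [1].

### 3.1 Main Result: Exact Asymptotics for the Eight Terms

**Lemma 1.** *The traces $\frac1m\mathbb E\operatorname{tr}K^{-1}$ and $\frac1m\mathbb E\operatorname{tr}(\frac1{n_0}X^\top XK^{-1})$ converge, with their derivatives in $\gamma$, to analytic functions $\tau_1,\tau_2$ on $\mathbb C\setminus(-\infty,0]$ that are positive for $\gamma>0$. For $\gamma\in\mathbb C^-$, they form the unique pair in $\mathbb C^+$ that satisfies, for some $\kappa$,*

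$$1-\gamma\tau_1=\frac\phi\psi(1-\kappa)=\kappa\big((\eta-\zeta)\tau_1+\zeta\tau_2\big),\qquad \phi(\tau_1-\tau_2)=\kappa\zeta\tau_1\tau_2 .\tag{2}$$

When $\zeta>0$, eliminating $\kappa$ gives the equivalent equations of [1],

$$\zeta\tau_1\tau_2(1-\gamma\tau_1)=\frac\phi\psi\big(\zeta\tau_1\tau_2+\phi(\tau_2-\tau_1)\big)=\phi(\tau_1-\tau_2)\big((\eta-\zeta)\tau_1+\zeta\tau_2\big).$$

**Theorem 1** (Adlam and Pennington). *For every $\gamma>0$, the bias and variance terms converge to*

$$\begin{aligned}
B&=\tau_2^2/\tau_1^2, & V_{PX}&=-\tau_2'/\tau_1^2-B-V_P-V_X,\\
V_P&=\tau_2'/\tau_1'-B, & V_{P\varepsilon}&=0,\\
V_X&=\frac{\phi B(\tau_1-\tau_2)^2}{\tau_1^2-\phi(\tau_1-\tau_2)^2},\qquad & V_{X\varepsilon}&=\sigma_\varepsilon^2V_X/B,\\
V_\varepsilon&=0, & V_{PX\varepsilon}&=\sigma_\varepsilon^2(-\tau_1'/\tau_1^2-1)-V_{X\varepsilon}.
\end{aligned}$$

By analyticity, the values at $\gamma>0$ are the boundary values as $\Im\gamma\to0^-$. As in [1], the ridgeless formulas are obtained by letting $\gamma\downarrow0$ after the high-dimensional limit.

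## 4 Fine-Grained Analysis by Leaving One Out

Adjoin the test point to the training set. With $N=m+1$ and indices $0,\dots,m$, let

$$\bar X=[x_0,X],\qquad S=\frac{\bar X^\top\bar X}{n_0},\qquad G=\big(k(\bar X,\bar X)+\gamma I\big)^{-1},\qquad \mathbf y=\big(y(x_i)\big)_{i=0}^m .$$

Block inversion gives

$$G=\begin{pmatrix}0&0\\0&K^{-1}\end{pmatrix}+G_{00}\,vv^\top,\qquad v:=\begin{pmatrix}1\\-K^{-1}k(X,x_0)\end{pmatrix}=\frac{Ge_0}{G_{00}} .\tag{3}$$

The test residual is $y(x_0)-\hat y(x_0)=r+\sum_{i\ge1}\varepsilon_iv_i$, where $r:=\mathbf y^\top v$. Hence, for $A\subseteq\{P,X\}$,

$$L_A=\mathbb E\big(\mathbb E[r\mid A]\big)^2,\qquad L_{A\cup\{\varepsilon\}}=L_A+\sigma_\varepsilon^2(Q_A-1),\qquad Q_A:=\mathbb E\big\|\mathbb E[v\mid A]\big\|^2 .\tag{4}$$

**Proposition 1.** *With $q:=\big(1-\phi(1-\tau_2/\tau_1)^2\big)^{-1}$, the limits are as follows.*

| $A$ | $\lim L_A$ | $\lim Q_A$ | Reason |
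|---|---|---|---|
| $\{P,X\}$ | $-\tau_2'/\tau_1^2$ | $-\tau_1'/\tau_1^2$ | exchangeability |
| $\{P\}$ | $\tau_2'/\tau_1'$ | $1$ | symmetry of the kernel |
| $\{X\}$ | $q\,\tau_2^2/\tau_1^2$ | $q$ | Marchenko–Pastur law |
| $\emptyset$ | $\tau_2^2/\tau_1^2$ | $1$ | rotation invariance |

*Proof of Theorem 1.* By (1), $B=L_\emptyset$, $V_P=L_P-B$, $V_X=L_X-B$, and $V_{PX}=L_{PX}-B-V_P-V_X$. In particular $V_X=(q-1)B$ in the limit. By (1) and (4), the terms $V_\varepsilon,V_{P\varepsilon},V_{X\varepsilon},V_{PX\varepsilon}$ are $\sigma_\varepsilon^2$ times

$$Q_\emptyset-1,\qquad Q_P-Q_\emptyset,\qquad Q_X-Q_\emptyset,\qquad Q_{PX}-Q_P-Q_X+Q_\emptyset ,$$

respectively. Substituting the table gives the stated formulas. ∎

**Remark 1.** For fixed $\beta$ and $A\subseteq\{P,X\}$, the quantity $L_A$ is a rotation-invariant quadratic form in $\beta$, and $Q_A$ does not involve $\beta$. The theorem therefore also holds for any deterministic $\beta$ with $\|\beta\|^2/n_0\to1$.

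## 5 Conclusion

The nonlinear features enter the decomposition through two facts: the diagonal of $G$ concentrates, and the average of $G$ over the weights is close to the resolvent of a linear kernel. Given these facts, the eight formulas follow from symmetry and the Marchenko–Pastur equation. The NTK is handled by checking the same two facts.

---

# Supplementary Material

## S1 Notation and standard facts

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. Moment bounds of a given order are understood for all sufficiently large dimensions. When moments of every order are bounded, convergence in probability implies convergence in every $L^p$. We use four classical facts.

**(a) Poincaré inequality** [11]. A bounded smooth function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.

**(b) Gaussian matrix norms** [19]. The variables $\|W\|/\sqrt{n_0}$ and $\|\bar X\|/\sqrt{n_0}$ have bounded moments of every order.

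**(c) Hermite expansion.** If $g,\tilde g$ are jointly standard Gaussian with correlation $\rho$, and $f,\tilde f$ are square integrable with orthonormal Hermite coefficients $f_l,\tilde f_l$, then $\mathbb Ef(g)\tilde f(\tilde g)=\sum_{l\ge0}f_l\tilde f_l\rho^l$.

**(d) Marchenko–Pastur law** [20]. Let $M=(bI+aS)^{-1}$ with $a\ge0$ and $b>0$. Then $\frac1N\mathbb E\operatorname{tr}M$ and $\frac1N\mathbb E\operatorname{tr}SM$ converge, with their $b$-derivatives, to positive limits $p_1,p_2$ satisfying

$$bp_1+ap_2=1,\qquad 1/p_2-1/p_1=a/\phi .\tag{S1}$$

Let $\ell_i=\|x_i\|/\sqrt{n_0}$. Since $n_0\ell_i^2$ is chi-squared, $\ell_i^{\pm1}\to1$ in every $L^p$ and $\mathbb Ee^{c\ell_i^2}=O(1)$ for every $c$. If $f$ is measurable with at most exponential growth, then $\ell\mapsto\mathbb E_gf(\ell g)$ is $O(e^{c\ell^2})$. It is also continuous at $1$, by dominated convergence applied to the Gaussian density. Therefore

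$$\mathbb E_gf(\ell_ig)\to\mathbb Ef(g)\quad\text{in every }L^p .\tag{S2}$$

In particular, the entries of $F:=\sigma(W\bar X/\sqrt{n_0})$ have bounded moments. We set

$$Z=F/\sqrt{n_1},\qquad t_1=\tfrac1N\mathbb E\operatorname{tr}G,\qquad t_2=\tfrac1N\mathbb E\operatorname{tr}SG=\tfrac1N\mathbb E\,\mathbf y^\top G\mathbf y ,$$

so that $G=(\gamma I+Z^\top Z)^{-1}$. Exchangeability of $x_0,\dots,x_m$ allows us to replace the index $0$ by an average over all indices. For example, $\mathbb EG_{00}=t_1$.

## S2 Exact asymptotics for the resolvent

### S2.1 The diagonal

**Lemma S1.** *Let $H=(\gamma I+ZZ^\top)^{-1}$. Then $\operatorname{Var}G_{00}\to0$ and $\operatorname{Var}H_{11}\to0$.*

*Proof.* We have $dG=-G(dZ^\top Z+Z^\top dZ)G$, with $\|G\|\le1/\gamma$ and $\|ZG\|\le1/(2\sqrt\gamma)$. Thus $G$, and likewise $H$, is a $\gamma^{-3/2}$-Lipschitz function of $Z$ in the Frobenius norm. If $\sigma$ is smooth with bounded derivative, then

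$$\|dZ\|_F\le\frac{\|\sigma'\|_\infty}{\sqrt{n_0n_1}}\big(\|\bar X\|\,\|dW\|_F+\|W\|\,\|d\bar X\|_F\big),$$

so both variances are $O(1/n_1)$ by (a) and (b).

For general $\sigma$, choose a smooth, compactly supported $\tilde\sigma$ with $\mathbb E(\sigma(g)-\tilde\sigma(g))^2\le\delta$. By exchangeability and (S2),

$$\mathbb E(G_{00}-\tilde G_{00})^2\le\tfrac1N\mathbb E\|G-\tilde G\|_F^2\le\tfrac{1}{\gamma^3N}\mathbb E\|Z-\tilde Z\|_F^2\le\gamma^{-3}\delta+o(1).$$

The rows of $Z$ are also exchangeable, so the same bound holds for $H_{11}$ with an extra factor $N/n_1$. Let $\delta\to0$. ∎

### S2.2 The average over the weights

**Lemma S2.** *Fix $\gamma>0$, and suppose that $t_1\to\tau_1$ along a subsequence. Define*

$$\kappa=1-\tfrac\psi\phi(1-\gamma\tau_1),\qquad a=\kappa\zeta,\qquad b=\gamma+\kappa(\eta-\zeta),\qquad M=(bI+aS)^{-1}.$$

*Then $\kappa\ge0$, and $\mathbb E\big\|\mathbb E[G\mid X]-M\big\|_F^2=o(N)$ along that subsequence.*

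*Proof.* Write $A\simeq A'$ if $\mathbb E\|A-A'\|_*=o(N)$. The matrices being compared have bounded operator norm, so it suffices to prove $\mathbb E[G\mid X]\simeq M$.

Given $\bar X$, the rows $u_j^\top$ of $F$ are iid. Let $\Phi=\mathbb E[u_1u_1^\top\mid X]$, and let $G^{(j)}$ be the resolvent with row $j$ deleted. The Sherman–Morrison formula gives $\|G-G^{(j)}\|_*\le1/\gamma$ and

$$u_j^\top G=\kappa_ju_j^\top G^{(j)},\qquad \kappa_j=1-(ZGZ^\top)_{jj}=\gamma H_{jj}\ge0 .$$

Averaging over $j$ shows that $\mathbb E\kappa_1=1-\frac N{n_1}(1-\gamma t_1)$. By Lemma S1, $\kappa_1\to\kappa$ in $L^2$.

Take conditional expectations in $I=\gamma G+\frac1{n_1}\sum_j\kappa_ju_ju_j^\top G^{(j)}$. Since $u_1$ and $G^{(1)}$ are conditionally independent,

$$I-(\gamma I+\kappa\Phi)\,\mathbb E[G^{(1)}\mid X]=\mathbb E\big[\gamma(G-G^{(1)})+(\kappa_1-\kappa)u_1u_1^\top G^{(1)}\,\big|\,X\big].\tag{S3}$$

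The right side has expected nuclear norm at most $1+\gamma^{-1}\mathbb E\big[|\kappa_1-\kappa|\,\|u_1\|^2\big]$, which is $o(N)$ by Cauchy–Schwarz. Hence $\mathbb E[G\mid X]\simeq(\gamma I+\kappa\Phi)^{-1}$. We may replace $\Phi$ by the conditional covariance $\Sigma$ of $u_1$, because this changes the inverse by a matrix of rank at most one and norm at most $1/\gamma$.

It remains to bound $R:=\Sigma-(\eta-\zeta)I-\zeta S$. By (S2), $\mathbb ER_{ii}^2\to0$. For $i\ne j$, let $\rho_{ij}=S_{ij}/(\ell_i\ell_j)$ and $\theta_i=\mathbb E_g\,g\sigma(\ell_ig)$. Separating the linear term in (c) gives

$$|R_{ij}|\le|\theta_i\theta_j-\zeta\ell_i\ell_j|\,|\rho_{ij}|+\sqrt{\Sigma_{ii}\Sigma_{jj}}\;\rho_{ij}^2 .$$

The first coefficient tends to zero in $L^2$, by (S2) with $f(t)=t\sigma(t)$. The cosine $\rho_{ij}$ is independent of the lengths, with $\mathbb E\rho_{ij}^2=1/n_0$ and $\mathbb E\rho_{ij}^4\le3/n_0^2$. Thus $\mathbb ER_{ij}^2=o(1/N)$ and $\mathbb E\|R\|_F^2=o(N)$. Finally,

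$$\|(\gamma I+\kappa\Sigma)^{-1}-M\|_*\le\kappa\gamma^{-2}\sqrt N\,\|R\|_F ,$$

and the right side has expectation $o(N)$. ∎

### S2.3 Proof of Lemma 1

The sequence of dimensions is arbitrary and $N/m\to1$, so it suffices to treat $t_1,t_2$. Each is the integral of $1/(z+\gamma)$ against a probability measure in $z\in[0,\infty)$. By Montel's theorem, every subsequence has a further subsequence along which both converge locally uniformly on $\mathbb C\setminus(-\infty,0]$, together with their derivatives. Call the limits $\tau_1,\tau_2$.

For $\gamma>0$, Lemma S2, (b), and (d) give $\tau_i=p_i>0$. Equation (S1) and the definition of $\kappa$ are then exactly (2), which extends to complex $\gamma$ by analyticity. On $\mathbb C^-$, each $\tau_i$ is nonconstant with $\Im\tau_i\ge0$, so it takes values in $\mathbb C^+$.

Convergence of the full sequence will follow from uniqueness. Let $\gamma\in\mathbb C^-$ and $\tau_1,\tau_2\in\mathbb C^+$ satisfy (2). With $\mu=\kappa\tau_2/\tau_1$, the equations read

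$$\begin{aligned}
1/\kappa&=1+\tfrac\psi\phi\big((\eta-\zeta)\tau_1+\zeta\tau_2\big),\qquad& 1/\mu&=1/\kappa+\zeta\tau_1/\phi,\\
1/\tau_1&=\gamma+(\eta-\zeta)\kappa+\zeta\mu, & 1/\tau_2&=1/\tau_1+\zeta\kappa/\phi .
\end{aligned}\tag{S4}$$

In particular $\kappa,\mu\in\mathbb C^-$. Compare two solutions using $\Delta(z)=|z-\tilde z|/\sqrt{\Im z\,\Im\tilde z}$. This quantity is unchanged by inversion and by real translation. By Cauchy–Schwarz, its value on a nonnegative combination of points in one half-plane is at most its largest value on those points.

Let $\Delta_*=\max_i\Delta(\tau_i)$. The first line of (S4) gives $\Delta(\kappa),\Delta(\mu)\le\Delta_*$. In the second line, adding $\gamma$ strictly enlarges the denominator of $\Delta$. If $\Delta_*>0$, this gives $\Delta(\tau_i)<\Delta_*$ for both $i$, a contradiction. ∎

## S3 Exact asymptotics for the bias and variance terms

This section proves Proposition 1. Since $1/G_{00}\le\gamma+k(x_0,x_0)$ and $\|v\|\le1/(\gamma G_{00})$, both $1/G_{00}$ and $\|v\|$ have bounded moments. Let $\alpha=G\mathbf y$, so that $\alpha_0=G_{00}r$. Given only $W$ and $\bar X$, the variable $\alpha_0$ is a centered Gaussian with variance at most $\|S\|/\gamma^2$, so $\mathbb E\alpha_0^4=O(1)$. Lemmas 1 and S1 give $G_{00}\to\tau_1$ in probability. Hence

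$$\|\tau_1v-Ge_0\|\to0\ \text{ in every }L^p,\qquad \tau_1r-\alpha_0\to0\ \text{ in }L^2 .\tag{S5}$$

### S3.1 Conditioning on $P$ and $X$

By exchangeability,

$$\mathbb E\alpha_0^2=\tfrac1N\mathbb E\,\mathbf y^\top G^2\mathbf y=-t_2',\qquad \mathbb E\|Ge_0\|^2=\tfrac1N\mathbb E\operatorname{tr}G^2=-t_1' .$$

By (S5), $L_{PX}\to-\tau_2'/\tau_1^2$ and $Q_{PX}\to-\tau_1'/\tau_1^2$. Since $Q_{PX}\ge1$, we also have $\tau_1'<0$.

### S3.2 Conditioning on $P$

**Noise.** The coordinates $1,\dots,m$ of $\mathbb E[v\mid P]$ are equal, so $Q_P-1\le\frac1m\mathbb E(\mathbf 1^\top v-1)^2$. By exchangeability, $\mathbb E(\mathbf 1^\top Ge_0)^2=\frac1N\mathbb E\|G\mathbf 1\|^2\le\gamma^{-2}$. Together with (S5), this gives $\mathbb E(\mathbf 1^\top v)^2=o(N)$, so $Q_P\to1$.

**Signal.** Let $c=K^{-1}(y(x_i))_{i=1}^m$ be the coefficients of the noiseless fit, so that

$$y(x_0)-r=\sum_{i=1}^mk(x_0,x_i)\,c_i .\tag{S6}$$

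For functions of $x$ that may depend on $(P,\beta)$, use the inner product $\langle f,\tilde f\rangle=\mathbb Ef(x_0)\tilde f(x_0)$. Displaying the dependence on the ridge, define

$$\bar r_\gamma(x)=\mathbb E[r\mid P,\beta,x_0=x],\quad h_\gamma(x)=\mathbb E[\alpha_0\mid P,\beta,x_0=x],\quad \bar c_\gamma(x)=\mathbb E[c_1\mid P,\beta,x_1=x].$$

We want the limit of $L_P=\|\bar r_\gamma\|^2$.

By (3), $\alpha_i-c_i=\alpha_0v_i$ for $i\ge1$. Thus $\mathbb E(\alpha_1-c_1)^2\le\frac1m\mathbb E\big[\alpha_0^2\|v\|^2\big]\to0$. Exchanging the indices $0$ and $1$ and using (S5), we get

$$\bar c_\gamma=h_\gamma+o(1)=\tau_1(\gamma)\,\bar r_\gamma+o(1)\quad\text{in norm}.\tag{S7}$$

Exchangeability also gives, for any second ridge $\lambda>0$,

$$\langle y,h_\gamma\rangle=t_2(\gamma),\qquad \|h_\gamma\|\le\|y\|/\gamma,\qquad \|h_\gamma-h_\lambda\|\le|\gamma^{-1}-\lambda^{-1}|\,\|y\| .\tag{S8}$$

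Average (S6) over $X$ and pair it with $\bar c_\lambda$. This yields the exact identity

$$\langle y-\bar r_\gamma,\bar c_\lambda\rangle=m\,\mathbb E\big[\bar c_\lambda(x_0)\,k(x_0,x_1)\,\bar c_\gamma(x_1)\big].$$

The right side is symmetric in $\gamma$ and $\lambda$, because $k$ is symmetric. By (S7) and (S8), the left side equals $\tau_2(\lambda)-\tau_1(\lambda)\langle\bar r_\gamma,\bar r_\lambda\rangle+o(1)$. Swapping the two ridges and subtracting, we find for $\lambda\ne\gamma$ that

$$\langle\bar r_\gamma,\bar r_\lambda\rangle\to\frac{\tau_2(\lambda)-\tau_2(\gamma)}{\tau_1(\lambda)-\tau_1(\gamma)} .$$

Equations (S7) and (S8) also show that $\limsup_N\|\bar r_\gamma-\bar r_\lambda\|\to0$ as $\lambda\to\gamma$. Therefore $L_P\to\tau_2'/\tau_1'$.

### S3.3 Conditioning on $X$

Lemma S2, exchangeability, and (S5) give

$$\big\|\tau_1\mathbb E[v\mid X]-Me_0\big\|\to0\quad\text{in every }L^p .\tag{S9}$$

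Averaging over $\beta$, and using (b) and exchangeability,

$$\tau_1^2Q_X=\tfrac1N\mathbb E\operatorname{tr}M^2+o(1)\to-\partial_bp_1,\qquad \tau_1^2L_X=\tfrac1N\mathbb E\operatorname{tr}SM^2+o(1)\to-\partial_bp_2 .$$

Differentiate (S1) in $b$ at fixed $a$, and evaluate at $p_i=\tau_i$. The second equation shows that $-\partial_bp_1/\tau_1^2$ and $-\partial_bp_2/\tau_2^2$ have a common value $q$. The first gives $\tau_1=q(b\tau_1^2+a\tau_2^2)$. Using (S1) once more,

$$1/q=1-a\tau_2(1-\tau_2/\tau_1)=1-\phi(1-\tau_2/\tau_1)^2 .$$

Thus $Q_X\to q$ and $L_X\to q\,\tau_2^2/\tau_1^2$.

### S3.4 The bias

Jensen's inequality gives $1\le Q_\emptyset\le Q_P$, so $Q_\emptyset\to1$.

The vector $\mathbb E[\bar XMe_0\mid x_0]$ is fixed by every orthogonal map that fixes $x_0$, so it is parallel to $x_0$. Its inner product with $x_0$ is $n_0\mathbb E[(SM)_{00}\mid x_0]$. By (S9) and (b),

$$\tau_1^2L_\emptyset=\frac1{n_0}\mathbb E\big\|\mathbb E[\bar XMe_0\mid x_0]\big\|^2+o(1)=\mathbb E\,\frac{\mathbb E[(SM)_{00}\mid x_0]^2}{\ell_0^2}+o(1).$$

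The zeroth coordinate of (S9) says that $M_{00}\to\tau_1$. If $a>0$, then $(SM)_{00}=(1-bM_{00})/a\to\tau_2$. If $a=0$, then $(SM)_{00}=\ell_0^2/b\to\tau_2$. These limits hold in every $L^p$, so $L_\emptyset\to\tau_2^2/\tau_1^2$.

This completes the proof of Proposition 1, and hence of Theorem 1. ∎

## S4 Extension to the Neural Tangent Kernel

### S4.1 Model definitions and result

Assume now that $\sigma$ is locally absolutely continuous and that $\sigma'$ has at most exponential growth. Then $\zeta=(\mathbb E\sigma'(g))^2$, and we put $\eta'=\mathbb E\sigma'(g)^2$. The parameters are $P=(W,w)$, where the second-layer weights $w_j$ are iid $\mathcal N(0,s)$. The NTK adds to $k(x,x')$ the term $\frac{x^\top x'}{n_0}J(x,x')$, where

$$J(x,x')=\frac1{n_1}\sum_jw_j^2\,\sigma'\Big(\frac{(Wx)_j}{\sqrt{n_0}}\Big)\sigma'\Big(\frac{(Wx')_j}{\sqrt{n_0}}\Big).$$

From here on, $k$, $K$, and $G$ refer to the full kernel. With $f_0(x)=w^\top\sigma(Wx/\sqrt{n_0})/\sqrt{n_1}$, the predictor is

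$$\hat y(x)=\nu f_0(x)+(Y-\nu f_0(X))K^{-1}k(X,x),$$

where $\nu=0$ for the centered network and $\nu=1$ otherwise.

**Theorem S1.** *Let $\gamma_s=\gamma+s(\eta'-\zeta)$. Lemma 1 holds with (2) replaced by*

$$1-\gamma_s\tau_1-s\zeta\tau_2=\frac\phi\psi(1-\kappa)=\kappa\big((\eta-\zeta)\tau_1+\zeta\tau_2\big),\qquad \phi(\tau_1-\tau_2)=(s+\kappa)\zeta\tau_1\tau_2 .\tag{S10}$$

*Theorem 1 holds with $\tau_2'$ replaced by $\tau_2'+\nu\tau_3'$, where $\tau_3:=s(1-\gamma_s\tau_1-s\zeta\tau_2)$.*

**Remark S1.** Eliminating $\kappa$ from (S10) gives the NTK equations of [1], whose quantity $T_2$ equals $-\gamma^2\tau_3'$. The resulting formulas agree with theirs, except that the term printed there as $-\nu T_2/\tau_1'$ in $V_P$ should be $-\nu T_2/(\gamma^2\tau_1')$. Without this factor, $V_P$ would diverge as $\gamma\to\infty$, although $\hat y$ tends to $\nu f_0$.

### S4.2 Proof

**The first-layer kernel.** Given $\bar X$, each $J_{ij}=J(x_i,x_j)$ is an average of $n_1$ iid terms, and these terms have bounded unconditional moments. By (S2), (c), and Chebyshev's inequality, $J_{ii}\to s\eta'$ and $J_{ij}\to s\zeta$ for $i\ne j$, in every $L^p$. Since $\mathbb ES_{ij}^4=O(N^{-2})$ for $i\ne j$,

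$$\mathbb E\|S\odot J-s(\eta'-\zeta)I-s\zeta S\|_F^2=o(N).$$

Let $\Gamma=\gamma_sI+s\zeta S$ and $G^\circ=(\Gamma+Z^\top Z)^{-1}$. The resolvent identity and the bounds $\|ZG\|,\|ZG^\circ\|\le\gamma^{-1/2}$ give

$$\mathbb E\|G-G^\circ\|_F^2+\mathbb E\|Z(G-G^\circ)Z^\top\|_F^2=o(N).\tag{S11}$$

**The resolvent.** Write $G^\circ=(\gamma_sI+\hat Z^\top\hat Z)^{-1}$, where $\hat Z$ stacks $Z$ on top of $\sqrt{s\zeta/n_0}\,\bar X$. The added block is $O(n_0^{-1/2})$-Lipschitz in $\bar X$, and we leave it unchanged when smoothing $\sigma$. The first $n_1$ rows remain exchangeable. The proof of Lemma S1 therefore shows that $G^\circ_{00}$ and $\kappa_1=1-(ZG^\circ Z^\top)_{11}$ have vanishing variance.

Along a subsequence on which $t_1$ and $t_2$ converge,

$$\mathbb E\kappa_1=1-\tfrac1{n_1}\mathbb E\operatorname{tr}(I-\Gamma G^\circ)\to\kappa:=1-\tfrac\psi\phi(1-\gamma_s\tau_1-s\zeta\tau_2).$$

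Since $\Gamma$ depends only on $\bar X$, identity (S3) holds for $G^\circ$ with $\Gamma$ in place of $\gamma I$. Its first error term is now bounded by $\mathbb E\|\Gamma\|/\gamma=O(1)$. The proof of Lemma S2 thus gives its conclusion for $G^\circ$, with

$$a=(s+\kappa)\zeta,\qquad b=\gamma_s+\kappa(\eta-\zeta).$$

By (S11) and exchangeability, the conclusions about $G^\circ_{00}$ and $\mathbb E[G^\circ\mid X]$ pass to $G$.

Equation (S1) now gives (S10). In (S4), $\gamma$ becomes $\gamma_s$, and $\kappa$ becomes $s+\kappa$ in the definition of $\mu$ and in the right-hand column. Real translations preserve $\Delta$, so uniqueness follows as before. Section S3 then applies unchanged and proves the case $\nu=0$.

**The offset.** For $\nu=1$, the residual is that of the target $y-f_0$, and the $Q_A$ do not change. The map $w\mapsto-w$ preserves $v$ and reverses $f_0$, so $L_\emptyset$ and $L_X$ do not change either.

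Sections S3.1 and S3.2 apply to any target that is determined by $(P,\beta)$, has bounded moments, and satisfies $\mathbb E\alpha_0^4=O(1)$, provided that $t_2$ is read as $\frac1N\mathbb E\,\mathbf y^\top G\mathbf y$. For $y-f_0$, only the fourth moment needs checking. The matrix $G$ depends on $w$ only through $D=\operatorname{diag}(w_j^2)$. Averaging over the signs of $w$ and then using exchangeability,

$$\mathbb E(e_0^\top GZ^\top w)^4\le3\,\mathbb E(GZ^\top DZG)_{00}^2\le\tfrac3N\mathbb E\|GZ^\top DZG\|_F^2\le\tfrac3{\gamma^2N}\mathbb E\|D\|_F^2=O(1).$$

The cross term between $y$ and $f_0$ vanishes on averaging over $\beta$. The new target therefore adds to $t_2$ the quantity

$$t_3=\tfrac1N\mathbb E\operatorname{tr}(DZGZ^\top)=\tfrac sN\mathbb E\operatorname{tr}(I-\Gamma G^\circ)+o(1)\to\tau_3 ,$$

where we used (S11) and the independence of $D$ from $(Z,G^\circ)$. Since $t_3$ is analytic and locally bounded on $\mathbb C\setminus(-\infty,0]$, uniformly in the dimensions, Vitali's theorem gives $t_3'\to\tau_3'$. Hence

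$$L_{PX}\to-\frac{\tau_2'+\tau_3'}{\tau_1^2},\qquad L_P\to\frac{\tau_2'+\tau_3'}{\tau_1'},$$

and the theorem follows from (1) and (4). ∎
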